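# Invariance-adapted decompositions exist whenever style swaps almost commute

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of learning from augmentations usually assume that the data have latent coordinates on which every augmentation acts sparsely. Koyama, Miyato and Fukumizu (2022) called such a latent space *invariance-adapted* and named its components *invariance-frequencies*. Its existence is a hypothesis in their work and in later identifiability results. In this paper, we characterize when it exists, with no generative model and no group structure.

Suppose that each of $m$ augmentation families, on its own, splits the data into nearly independent content and style. Suppose also that any two of the resulting style swaps nearly commute, and that all these errors are at most $\varepsilon$. We prove that, outside a set of probability $O(m^2\log(2m)\,\varepsilon)$, a single invertible encoder with nearly independent frequencies is adapted to all $m$ families. The bound is dimension-free, and it is polynomial in $m$ although there may be $2^m$ frequencies. We also show that the commutation condition is necessary, that the factor $m^2$ is optimal, and that the encoder is unique up to mixing within each frequency and a small exceptional set.

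## 1 Introduction

Contrastive learning trains an encoder on pairs made of an observation and its augmentation. Much work has asked what structure of the data such pairs reveal. Von Kügelgen et al. (2021) showed that they reveal the *content*, the part of the latent variable that no augmentation changes. The remaining part is called the *style*.

Koyama et al. (2022) proposed a finer picture. Each augmentation has its own invariant part and its own complement. Intersecting these over all augmentations gives the invariance-frequencies, which play the role of Fourier components for transformations that need not form a group. They showed experimentally that a Lasso-type contrastive loss can find coordinates aligned with these components.

This picture presupposes that the intersections are large enough to reconstruct the data. They need not be: two content–style decompositions of one space can have only trivial intersections. Koyama et al. therefore assume that an adapted latent space exists, and they leave open how the structure of the data space is related to a general set of augmentations. Later identifiability theorems likewise start from a generative model that supplies the coordinates.

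In this paper, we prove an existence theorem. A content–style decomposition lets us combine the content of one observation with the style of another. We show that one identity between *pairs* of these swaps, evaluated on four independent samples, decides whether *all* the decompositions have a common refinement. The identity may fail arbitrarily on a small fraction of inputs. This is a nonlinear, error-tolerant counterpart of the fact that commuting projections can be diagonalized simultaneously.

When all identities hold at every point, the algebraic statement is classical (Chang et al., 1964). The difficulty lies in the errors. There are only $O(m^2)$ tests, but invertibility requires all $2^m$ frequencies to be correct at once, and a union bound over frequencies tolerates only exponentially small errors. We show that the true loss is of order $m^2$, up to a logarithm.

## 2 Decomposition of the data space from pairwise swaps

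Throughout, $\mathcal X$ is a standard Borel space with a probability measure $\mu$, and all maps are Borel maps between standard Borel spaces. For probability measures we write
$$\|\pi-\nu\|=\sup_A|\pi(A)-\nu(A)|,\qquad H^2(\pi,\nu)=\int\big(\sqrt{d\pi}-\sqrt{d\nu}\big)^2 .$$
The constant $C$ and all constants in $O(\cdot)$ are universal.

### 2.1 Splittings and invariance-adapted latent spaces

Let $\mathcal T_1,\dots,\mathcal T_m$ be families of augmentations. For each family we take a *splitting*, which consists of a content map $c_a$ that $\mathcal T_a$ preserves, a style map $s_a$, and a decoder $D_a$. We call $c_a$ *side* $0$ and $s_a$ *side* $1$ of splitting $a$. The associated *swap* is
$$x\circ_a y=D_a\big(c_a(x),s_a(y)\big).$$
For color jittering, $x\circ_a y$ is the image $x$ in the color of $y$. For rotations, it is $x$ in the orientation of $y$.

A single splitting is easy to obtain. If the conditional laws of $x$ given $c_a(x)$ have no atoms, identify $\mathcal X$ with a subset of $\mathbb R$. The conditional distribution function is then a style independent of the content, and the conditional quantile function is an exact decoder. The question is whether several splittings fit together.

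Take four observations $x_{ij}$, and try to build one whose part on side $i$ of splitting $a$ and side $j$ of splitting $b$ comes from $x_{ij}$. There are two ways to do so, and they should agree:
$$(x_{00}\circ_a x_{10})\circ_b(x_{01}\circ_a x_{11})=(x_{00}\circ_b x_{01})\circ_a(x_{10}\circ_b x_{11}).\tag{1}$$
For splittings of a vector space into complementary subspaces, (1) says that the two projections commute.

**Definition 2.1.** Draw all points independently from $\mu$. Put
$$\varepsilon_a=\big\|\mathrm{Law}(c_a(x),s_a(x))-\mathrm{Law}(c_a(x),s_a(y))\big\|+\Pr[x\circ_a x\ne x],$$
and for $a\neq b$ let $\varepsilon_{ab}$ be the probability that (1) fails. The *defect* of the splittings is the largest of the numbers $\varepsilon_a$ and $\varepsilon_{ab}$.

We index frequencies by $\chi\in\{0,1\}^m$. Frequency $\chi$ should lie on side $\chi_a$ of splitting $a$, for every $a$. Some frequencies may be trivial.

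**Definition 2.2.** An encoder $h=(h_\chi)_\chi:\mathcal X\to\prod_\chi V_\chi$ is *$\eta$-adapted* if there is a Borel set $\mathcal X_0$ with $\mu(\mathcal X_0)\ge1-\eta$ such that:

- **(A1) Invariance.** If $x,x'\in\mathcal X_0$ agree on side $\chi_a$ of splitting $a$ for some $a$, then $h_\chi(x)=h_\chi(x')$.
- **(A2) Invertibility.** $h$ is injective on $\mathcal X_0$.
- **(A3) Independence.** $H^2(h_\#\mu,\bigotimes_\chi\nu_\chi)\le\eta$ for some probability measures $\nu_\chi$.

If $T\in\mathcal T_a$ and $x,Tx\in\mathcal X_0$, then (A1) gives
$$h_\chi(Tx)=h_\chi(x)\quad\text{for all }\chi\text{ with }\chi_a=0 .$$
This is the adaptation property of Koyama et al., and it is the sparsity that their Lasso-type loss seeks.

Their analogy with harmonic analysis becomes literal here. For $g\in\mathbb F_2^m$, let $\sigma_g$ act on a *pair* of latent codes by exchanging the coordinates $\chi$ with $\langle g,\chi\rangle=1\pmod 2$. This is a group action, and its $a$-th generator exchanges the styles of splitting $a$. The frequencies are thus indexed by the characters of a group that acts on pairs, whether or not the augmentations form a group.

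### 2.2 Existence of an adapted representation

**Theorem 2.3 (Existence).** *Any $m$ splittings with defect at most $\varepsilon$ have an $\eta$-adapted encoder with*
$$\eta=C\,m^2\log(2m)\,\varepsilon .$$
*If $\varepsilon\le 1/(Cm^5)$, one can take $\eta=Cm^2\varepsilon$.*

The proof is in Appendices A and B. Proposition 4.3 gives a lower bound of $m(m-1)\varepsilon/32$. The theorem is therefore optimal up to a constant for small $\varepsilon$, and up to the logarithm in general.

The encoder is constructed as follows. To read frequency $\chi$ of $x$, go through $a=1,\dots,m$, keep side $\chi_a$, and overwrite the other side with that of a fresh sample. In an exact model, the law of the result remembers frequency $\chi$ and nothing else. We define $h_\chi(x)$ by clustering these laws. Three facts prevent an exponential loss.

1. A maximal inequality shows that, for most $x$, all $2^m$ overwriting procedures are accurate at once (Lemma A.2).
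2. Two of the resulting laws are either close or nearly singular. Errors therefore do not grow when $x$ is reassembled from its frequencies (Lemma A.5).
3. Approximate invariance under the maps $\sigma_g$ forces approximate independence, with a constant that does not depend on $m$ (Lemma B.1).

The next statement gives the converse. It also shows that the invariant coordinates carry the whole content.

**Proposition 2.4.** *Suppose that $\varepsilon_a\le\varepsilon$ for all $a$ and that $h$ is $\eta$-adapted. Then, for all $a\neq b$:*

1. *For independent $x,y\sim\mu$, with probability at least $1-3\eta-\varepsilon$, the code $h(x\circ_a y)$ agrees with $h(x)$ on $\{\chi_a=0\}$ and with $h(y)$ on $\{\chi_a=1\}$.*
2. *Outside a set of measure $3\eta+\varepsilon$, the content $c_a$ is a function of $(h_\chi)_{\chi_a=0}$. The same holds for $s_a$ and $(h_\chi)_{\chi_a=1}$.*
3. *$\varepsilon_{ab}\le10\eta+6\varepsilon$.*

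Thus augmentations admit an adapted latent space with independent frequencies exactly when their styles can be chosen so that the swaps commute in pairs, and this equivalence is stable. The defect involves $O(m^2)$ quantities, none of which refers to frequencies. Its reconstruction and commutation parts are probabilities of observable events, so they can be estimated by sampling.

The data themselves may have dependent factors, since $\mu$ can serve as a reference measure. Properties (A1) and (A2) are pointwise, and a data law $\rho\le\kappa\mu$ satisfies $\rho(\mathcal X_0)\ge1-\kappa\eta$. When $\varepsilon=0$, every $\rho\ll\mu$ is covered.

### 2.3 Uniqueness of the representation

The splittings also determine the encoder, and this too tolerates errors.

**Theorem 2.5 (Stable block identifiability).** *Suppose that $\varepsilon_a\le\varepsilon$ for all $a$, and that $h$ and $h'$ are both $\eta$-adapted. Then there are maps $\phi_\chi:V_\chi\to V'_\chi$ and $\psi_\chi:V'_\chi\to V_\chi$ such that, outside a set of measure $Cm(\eta+\varepsilon)$,*
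$$h'_\chi=\phi_\chi\circ h_\chi\quad\text{and}\quad h_\chi=\psi_\chi\circ h'_\chi\qquad\text{for all }\chi\text{ simultaneously.}$$

The proofs of Proposition 2.4 and Theorem 2.5 are in Appendix C.

## 3 Related works

Identifiability results ask whether given latent factors can be recovered. They cover contrastive losses (Zimmermann et al., 2021; Matthes et al., 2023), sparse mechanisms (Lachapelle et al., 2022), individual style blocks (Eastwood et al., 2023), and overlaps between sets of factors (Yao et al., 2024; Muñoz-Gil et al., 2026). Gilligan-Lee et al. (2026) study factors that are preserved only some of the time. All of these assume that the factors exist, and the definition of Higgins et al. (2018) assumes a product of groups. Theorem 2.3 constructs the factors.

Swapping has also been used as a training signal (Hu et al., 2018; Fumero et al., 2021). Wang et al. (2026) observe that a set of codes closed under coordinatewise recombination is a Cartesian product. In these works the swaps are defined in one common coordinate system. Ours come from $m$ unrelated encoders.

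The closest mathematical result is the refinement theory of Chang, Jónsson and Tarski (1964), in which commuting decomposition operations give a common refinement of direct products; see also Bergman (1991). It requires the identities at every point. To our knowledge, no version that tolerates errors was known.

Stability theorems exist for other objects, including homomorphisms (Blum et al., 1993), group actions (Becker and Chapman, 2020) and nearly commuting qubits (Chao et al., 2017). Our clustering step is a form of the self-correction used in the first two. Direct product tests (Dinur and Steurer, 2014) and the quantum product test (Harrow and Montanaro, 2013; Beckey et al., 2026) examine a function or a state on a product that is already given.

We borrow three further ideas. The tree in Lemma A.2 is the genealogy used to study recombination (Rabani et al., 1998). Lemma B.1 expands around the nearest product vector, as Harrow and Montanaro do, though our cuts are only pairwise independent. It also alternates a lossy extension step with an error-reduction step, a scheme used for example by Kitaev (2024).

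## 4 Examples

### 4.1 Exact case

One might hope for a pairwise criterion that involves only the invariants $c_a$. There is none, even if pairs are replaced by all proper subfamilies.

**Proposition 4.1.** *For every $m\ge3$ there are content maps $c_1,\dots,c_m$ on a finite space such that any $m-1$ of them can be completed to splittings of defect $0$, but all $m$ cannot.*

*Proof.* Let $\mu$ be uniform on $\{x\in\mathbb F_2^m:\sum_a x_a=0\}$, and let $c_a(x)=x_a$. Any $m-1$ of the bits are independent and determine $x$. For each of these, take the other $m-2$ as its style. The defect is $0$.

If all $m$ could be completed, Theorem 2.3 would give a $0$-adapted $h$. When $\chi_a=\chi_b=0$ with $a\neq b$, the coordinate $h_\chi$ is a function of $x_a$ and also a function of $x_b$, so it is constant. By Proposition 2.4, $x_a$ is then a function of the single frequency whose only zero is at $a$. By (A3) the $m$ bits are independent, a contradiction. ∎

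**Example 4.2.** It is also not enough that the operations of resampling content and style commute. On $\mathbb F_3^2$ with the uniform measure, take the splittings $(u,v)$ and $(u+v,u-v)$. The four features are pairwise independent, so their conditional expectations commute. Yet (A1) with $\eta=0$ forces every $h_\chi$ to be constant.

### 4.2 Approximate case

**Proposition 4.3.** *Let $m\ge2$ and $0<\varepsilon\le\binom m2^{-1}$. There are $m$ splittings of a finite space with $\varepsilon_a=0$ and $\varepsilon_{ab}\le\varepsilon$ for which every $\eta$-adapted encoder has $\eta\ge m(m-1)\varepsilon/32$.*

*Proof.* Put $t=\varepsilon/4$ and $N=\binom m2$. For each pair $e=\{a<b\}$ take bits $p_e\sim\mathrm{Bernoulli}(t)$ and $q_e\sim\mathrm{Bernoulli}(1/2)$, all independent. Splitting $a$ treats $p_e$ as content and $q_e$ as style. Splitting $b$ treats $p_e$ as content and $p_e\oplus q_e$ as style. All other splittings treat both bits as content.

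Each splitting is a bijection with independent sides, so $\varepsilon_a=0$. Identity (1) for $a,b$ can fail only in component $e=\{a,b\}$, and only if one of the four inputs has $p_e=1$. Hence $\varepsilon_{ab}\le4t$.

Fix $e=\{a<b\}$ and the values $\omega$ of all other components. Let $y_{pq}$ be the point with $(p_e,q_e)=(p,q)$. The points $y_{00},y_{01}$ share $c_a$ and $c_b$. The points $y_{00},y_{10}$ share $s_a$, and $y_{10},y_{01}$ share $s_b$. If all three lay in $\mathcal X_0$, (A1) would give $h(y_{00})=h(y_{01})$, contradicting (A2).

The set of $\omega$ for which $y_{00}$ or $y_{01}$ lies outside $\mathcal X_0$ has probability at most $2\eta/(1-t)\le4\eta$. The set of $\omega$ whose $p$-bits all vanish has probability at least $1-Nt\ge3/4$. For $\omega$ in the second set but not the first, $y_{10}\notin\mathcal X_0$. These points are distinct for distinct $e$, so
$$\eta\ge N\,\frac t2\Big(\frac34-4\eta\Big)\ge\frac{3Nt}{8}-\frac\eta2 .$$
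Thus $\eta\ge Nt/4$. ∎

## 5 Conclusion

We have shown that the existence of an invariance-adapted latent space is a pairwise property of content–style splittings. It is stable under a small fraction of arbitrary errors, at a cost quadratic in the number of augmentations up to a logarithm.

The result has limits. The encoder is measurable, and we make no claim about its smoothness or about whether Lasso-type training finds it. The styles are part of the input, and Proposition 4.1 shows that a pairwise criterion cannot do without them. Finally, the defect counts how often an identity fails and ignores the size of the failure. A version for decoders that make small errors on every input remains open, as does the removal of the logarithm for all $\varepsilon$.

## A Proof of Theorem 2.3

For a Markov kernel $K$, we write $K(x)$ for the law of one step from $x$, and $Kf(x)=\int f\,dK(x)$. The image of a measure $\lambda$ is $\lambda K$. In a product $KL$, the kernel $K$ acts first. We identify points with Dirac masses, and we fix $\theta=1/400$.

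### A.1 Randomized swaps

We first modify each swap so that it preserves $\mu$ exactly. Let $\lambda_a$ be the law of $(c_a(x),s_a(x))$, and let $\bar\lambda_a$ be the product of its marginals. Couple $U\sim\mu$ with $(\bar c,\bar s)\sim\bar\lambda_a$ so that $(c_a(U),s_a(U))\ne(\bar c,\bar s)$ with probability $\|\lambda_a-\bar\lambda_a\|$.

Fix a version of the conditional law of $U$ given $(\bar c,\bar s)$, and let $x*_ay$ be its value at $(c_a(x),s_a(y))$. Extend $*_a$ bilinearly to probability measures. Then
$$\mu*_a\mu=\mu .$$
Call a draw $U\sim x*_ay$ *faithful* if $c_a(U)=c_a(x)$, $s_a(U)=s_a(y)$ and $U=x\circ_ay$. For independent $x,y\sim\mu$, the draw is faithful with probability at least $1-\varepsilon_a$.

Define the kernels
$$P_a^0(x)=x*_a\mu,\qquad P_a^1(x)=\mu*_ax .$$
Both preserve $\mu$, and $P_a^i(x)$ depends only on side $i$ of $x$ in splitting $a$.

We use four local errors, each with values in $[0,1]$. Let $\alpha_a(x)$ be the larger, over $i\in\{0,1\}$, of the probabilities that a draw from $P_a^i(x)$ differs from $x$ on side $i$. For $a\ne b$, put
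$$\begin{aligned}
\beta_{ab}(x)&=\max_{i,j}\|P_b^jP_a^i(x)-P_a^iP_b^j(x)\|,\\
\gamma_{ab}(x,y)&=\max_i\|(x*_by)P_a^i-P_a^i(x)*_bP_a^i(y)\|,\\
\ell_a(x)&=\|\delta_x-P_a^0(x)*_aP_a^1(x)\|.
\end{aligned}$$

**Lemma A.1.** *Each of these functions has mean at most $30\varepsilon$ under $\mu$ or $\mu^{\otimes2}$.*

*Proof.* Faithfulness gives $\int\alpha_a\le2\varepsilon$.

Evaluate both sides of (1) with randomized swaps. Each of the six draws has two independent inputs of law $\mu$. The two results therefore agree with probability at least $1-7\varepsilon$. Given $(x_{00},x_{01})$, their laws are $P_a^0(x_{00})*_bP_a^0(x_{01})$ and $(x_{00}*_bx_{01})P_a^0$. Conditioning on $(x_{10},x_{11})$ gives the same expressions with $P_a^1$. Hence $\int\gamma_{ab}\le14\varepsilon$.

Integrating one argument of $\gamma_{ab}$ and using $\mu P_a^i=\mu$, we get
$$\beta_{ab}(x)\le\int\big(\gamma_{ab}(x,y)+\gamma_{ab}(y,x)\big)\,d\mu(y).$$
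So $\int\beta_{ab}\le28\varepsilon$.

Finally, let $q(c,s)$ be the probability that $U\ne D_a(c,s)$ given $(\bar c,\bar s)=(c,s)$. Its mean is at most $\varepsilon$ under $\bar\lambda_a$, and hence at most $2\varepsilon$ under $\lambda_a$. If $c_a(u)=c_a(x)$ and $s_a(v)=s_a(x)$, then $u*_av=x*_ax$. Therefore
$$\ell_a(x)\le2\alpha_a(x)+q(c_a(x),s_a(x))+\mathbf 1[x\circ_ax\ne x],$$
which has mean at most $7\varepsilon$. ∎

### A.2 A maximal inequality

**Lemma A.2.** *Fix indices $a_1,\dots,a_t$, with repetitions allowed. For $f:\mathcal X\to[0,1]$, put*
$$f^\star=\max_{w\in\{0,1\}^t}P_{a_1}^{w_1}\cdots P_{a_t}^{w_t}f .$$
*Then, for every $\varphi:\mathcal X\to[0,1]$ and every integer $k\ge1$,*
$$\int\varphi f^\star\,d\mu\le k\int f\,d\mu+\frac{(\int\varphi\,d\mu)^{k+1}}{(k+1)!}.$$
*The same holds on $(\mathcal X^2,\mu^{\otimes2})$ with the kernels $P_a^i\otimes P_a^i$.*

*Proof.* Place independent samples from $\mu$ at the $2^t$ leaves of a binary tree. At each node of height $n$, draw a point from $(\text{left child})*_{a_n}(\text{right child})$ with fresh randomness. Every node has law $\mu$, including the root $u$.

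Index a leaf by $w$, where $w_n=0$ if its path enters height $n$ from the left and $w_n=1$ otherwise. The siblings along this path are independent of each other and of the leaf value $x_w$, and each has law $\mu$. Hence
$$\mathbb E[f(u)\mid x_w]=P_{a_1}^{w_1}\cdots P_{a_t}^{w_t}f(x_w).$$

Let $w(x)$ be the first word that attains $f^\star(x)$. Using independent coins, mark leaf $w$ with probability $\varphi(x_w)\mathbf 1[w(x_w)=w]$. The number $Z$ of marks is a sum of independent Bernoulli variables, and
$$\mathbb EZ=\int\varphi\,d\mu,\qquad\mathbb E[Zf(u)]=\int\varphi f^\star\,d\mu .$$
Now $Zf(u)\le kf(u)+(Z-k)_+\le kf(u)+\binom Z{k+1}$. Independence gives $\mathbb E\binom Z{k+1}\le(\mathbb EZ)^{k+1}/(k+1)!$, which proves the inequality.

On $\mathcal X^2$, apply the swaps independently in the two components. ∎

Call a nonnegative function $F$ on $\mathcal X$ or $\mathcal X^2$ *small* if, for all $k\geq 1$ and all $[0,1]$-valued $\varphi$,
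$$\int\varphi F\le30k\varepsilon+\frac{(\int\varphi)^{k+1}}{(k+1)!}.$$
If $0\le f\le1$ has mean at most $30\varepsilon$, then $f$ and all its maximal functions $f^\star$ are small. If $F$ is small on $\mathcal X^2$ and $\Lambda$ is a kernel with $\mu\Lambda=\mu^{\otimes2}$, then $\Lambda F$ is small on $\mathcal X$. To see this, replace $\varphi(x)$ by its conditional expectation given the pair drawn from $\Lambda(x)$.

**Lemma A.3.** *Let $F_1,\dots,F_N$ be small functions on $\mathcal X$, and let $x_1,\dots,x_N$ each have law $\mu$, with any dependence. Then*
$$M:=\Pr\Big[\sum_iF_i(x_i)>\theta\Big]=O(N\log(2N)\,\varepsilon).$$
*If $N^2\log(2N)\,\varepsilon$ is below a universal constant, then $M=O(N\varepsilon)$.*

*Proof.* For each $i$, take $\varphi$ to be the conditional probability of the event given $x_i$. Summing over $i$ gives
$$\theta M\le30Nk\varepsilon+\frac{NM^{k+1}}{(k+1)!}.$$
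For $k=\lceil\log_2(2N/\theta)\rceil$, the last term is at most $\theta M/2$, so $M\le60Nk\varepsilon/\theta$. Under the additional hypothesis this gives $M\le\theta/N$. Then $k=1$ also makes the last term at most $\theta M/2$, and $M\le60N\varepsilon/\theta$. ∎

We will use the lemma with $N=O(m^2)$. Write $\eta_0=m^2\log(2m)\,\varepsilon$ in general, and $\eta_0=m^2\varepsilon$ when $\varepsilon\le1/(Cm^5)$. In both cases $M=O(\eta_0)$.

### A.3 The set $\mathcal X_0$

For $w\in\{0,1\}^t$ with $0\le t\le m$, put
$$K_w=P_1^{w_1}\cdots P_t^{w_t}.$$
The empty word gives the identity kernel. Write $w_{<a}$ and $w_{\le a}$ for prefixes, and for $a\le t$ define
$$r_{a,w}=\sum_{b<a}K_{w_{<b}}\beta_{ab},\qquad r_a=\sum_{b<a}\ \max_{v\in\{0,1\}^{b-1}}K_v\beta_{ab}\ \ge\ r_{a,w}.$$

Move the factor $P_a^{w_a}$ to the front of $K_w$ by adjacent transpositions. Passing $P_b^{w_b}$ changes $K_w(x)$ by at most $K_{w_{<b}}\beta_{ab}(x)$ in total variation. The resulting measure depends only on side $w_a$ of $x$. Therefore
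$$\|K_w(x)-K_w(x')\|\le r_{a,w}(x)+r_{a,w}(x')\tag{2}$$
whenever $x$ and $x'$ agree on side $w_a$ of splitting $a$.

We need two more errors:
$$\begin{aligned}
d_w(x)&=\int\|K_w(x)-K_w(y)\|\,K_w(x,dy),\\
e_w(x)&=\|K_w(x)-K_{w0}(x)*_{t+1}K_{w1}(x)\|\qquad(t<m).
\end{aligned}$$
The first measures whether the output of $K_w$ remembers the same information as its input. The second measures whether that information can be reassembled from its two halves.

**Lemma A.4.** *There is a sum $R$ of $O(m^2)$ small functions such that $R\ge r_a$, $R\geq d_w$ and $R\geq e_w$ for all $a$ and $w$.*

*Proof.* The function $\sum_ar_a$ is such a sum by Lemmas A.1 and A.2.

*Bound on $d_w$.* Let $x_0=x$ and $x_a\sim P_a^{w_a}(x_{a-1})$. Then
$$d_w(x)\le\sum_{a\le t}\mathbb E\|K_w(x_{a-1})-K_w(x_a)\|.$$
Inequality (2) applies to step $a$ except with conditional probability at most $\alpha_a(x_{a-1})$. Hence
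$$d_w\le\sum_{a\le t}\Big[K_{w_{<a}}\alpha_a+\sum_{b<a}\big(K_{w_{<a}}+K_{w_{\le a}}\big)K_{w_{<b}}\beta_{ab}\Big].$$
Each term is bounded by a maximal function from Lemma A.2 whose index sequence depends only on $a$ and $b$. The same $O(m^2)$ small functions thus serve for every $w$.

*Bound on $e_w$.* Put $b=t+1$ and
$$\zeta_w(u,v)=\|(u*_bv)K_w-K_w(u)*_bK_w(v)\|\in[0,1].$$
Moving the factors of $K_w$ through $*_b$ one at a time gives
$$\zeta_w\le\sum_{a<b}(K_{w_{<a}}\otimes K_{w_{<a}})\gamma_{ab}\le\sum_{a<b}\gamma_{ab}^\star ,$$
where $\gamma_{ab}^\star$ is the maximal function for the indices $1,\dots,a-1$.

Let $\Lambda_b(x)=P_b^0(x)\otimes P_b^1(x)$. Consider the four measures
$$K_w(x),\qquad\big(P_b^0(x)*_bP_b^1(x)\big)K_w,\qquad P_b^0K_w(x)*_bP_b^1K_w(x),\qquad K_{w0}(x)*_bK_{w1}(x).$$
The successive distances are at most $\ell_b(x)$, $\Lambda_b\zeta_w(x)$ and $2r_b(x)$. The last bound is the transposition estimate used for (2).

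The measure $\Lambda_b(x)$ is a function of $(c_b(x),s_b(x))$, and its average under $\bar\lambda_b$ is $\mu^{\otimes2}$. Define $\Lambda'_b(x)$ by first moving $(c_b(x),s_b(x))$ along a maximal coupling of $\lambda_b$ with $\bar\lambda_b$, and then applying this function. Then $\mu\Lambda'_b=\mu^{\otimes2}$, and $\|\Lambda_b(x)-\Lambda'_b(x)\|$ has mean at most $\varepsilon$. So
$$e_w\le\ell_b+\|\Lambda_b-\Lambda'_b\|+\sum_{a<b}\Lambda'_b\gamma_{ab}^\star+2r_b .$$
The right side is a sum of $O(m)$ small functions and depends only on $b$. Summing over $b$ finishes the proof. ∎

Define $\mathcal X_0=\{R\le\theta\}$. By Lemma A.3, $\mu(\mathcal X_0)\ge1-O(\eta_0)$.

### A.4 The encoder

**Lemma A.5.** *Let $K$ be a Markov kernel on $\mathcal X$, and let $d(x)=\int\|K(x)-K(y)\|\,K(x,dy)$. There is a Borel map $f$ from $G=\{d\le\theta\}$ to a standard Borel space such that, for $x,x'\in G$,*
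$$f(x)=f(x')\iff\|K(x)-K(x')\|\le\tfrac12\iff\|K(x)-K(x')\|\le4\theta .$$

*Proof.* Write $\tau(x,x')=\|K(x)-K(x')\|$. It is Borel, being a supremum over a countable generating algebra. The common part $K(x)\wedge K(x')$ has mass $1-\tau(x,x')$. Integrating $\tau(x,x')\le\tau(x,y)+\tau(y,x')$ against it gives $\tau(1-\tau)\le d(x)+d(x')$. Thus
$$\tau(x,x')\le\tfrac12\ \Longrightarrow\ \tau(x,x')\le2\big(d(x)+d(x')\big).\tag{3}$$
This proves the second equivalence. It remains to label the classes measurably.

On $G'=\{d\le1/20\}$, (3) improves $\tau\le1/2$ to $\tau\le1/5$. So $\tau\le1/2$ is a Borel equivalence relation on $G'$. Write $[y]$ for the class of $y$.

Fix $x\in G$. If $\tau(x,y)\le1/50$, then $d(y)\le d(x)+2/50\le1/20$, so $y\in[x]$. Markov's inequality gives $K(x,[x])\ge1-50\theta=7/8$.

Let $K'$ be the kernel on $G'$ that follows $K$ but rejects any move out of the current class. For $y,y'\in[x]$, the measures $K'(y)$ and $K'(y')$ share mass at least $7/8-2/5>0$. So $K'$ is a strict contraction, in total variation, on the probability measures on $[x]$. Hence $K'^n(y)$ converges to a limit that is carried by $[x]$ and does not depend on $y\in[x]$.

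Put $f(x)=\lim_nK'^n(x)$. This is a Borel map into the space of probability measures on $\mathcal X$. It is constant on classes and separates them. ∎

For each $\chi\in\{0,1\}^m$, let $h_\chi$ on $\mathcal X_0$ be the map given by Lemma A.5 for $K_\chi$. Extend it by a constant outside $\mathcal X_0$.

**Proof of (A1).** If $x,x'\in\mathcal X_0$ agree on side $\chi_a$ of splitting $a$, then (2) gives $\|K_\chi(x)-K_\chi(x')\|\le2\theta$. So $h_\chi(x)=h_\chi(x')$.

**Proof of (A2).** Let $x,x'\in\mathcal X_0$ with $h(x)=h(x')$. We show by downward induction on the length of $w$ that
$$\|K_w(x)-K_w(x')\|\le4\theta .$$
For length $m$, this is Lemma A.5. If it holds for $w0$ and $w1$, then
$$\|K_w(x)-K_w(x')\|\le e_w(x)+e_w(x')+8\theta\le10\theta\le\tfrac12 .$$
Since $d_w\le\theta$ on $\mathcal X_0$, Lemma A.5 restores the bound $4\theta$. For the empty word we obtain $\|\delta_x-\delta_{x'}\|<1$, so $x=x'$.

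### A.5 Independence

For independent $x,y\sim\mu$, the law of $(c_a(x),s_a(y),c_a(y),s_a(x))$ is within $2\varepsilon$ of $\bar\lambda_a^{\otimes2}$, and hence within $4\varepsilon$ of $\lambda_a^{\otimes2}$. By maximal coupling, there is a kernel $(x,y)\mapsto(x',y')$ that preserves $\mu^{\otimes2}$ and satisfies
$$\big(c_a(x'),s_a(x'),c_a(y'),s_a(y')\big)=\big(c_a(x),s_a(y),c_a(y),s_a(x)\big)\tag{4}$$
with probability at least $1-4\varepsilon$. Call it the *$a$-exchange*.

Fix $g\in\mathbb F_2^m$, and start from $(x_0,y_0)\sim\mu^{\otimes2}$. At step $a=1,\dots,m$, apply the $a$-exchange if $g_a=1$, and stay put otherwise. Every pair $(x_a,y_a)$ has law $\mu^{\otimes2}$. By Lemma A.3, the following all hold with probability $1-O(\eta_0)$:

- every exchange satisfies (4);
- the four points $x_0,y_0,x_m,y_m$ lie in $\mathcal X_0$;
- $\sum_a\big(r_a(x_{a-1})+r_a(y_{a-1})+r_a(x_a)+r_a(y_a)\big)\le\theta$.

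Work on this event, and fix any $\chi$. Start from either member of the first pair, and switch to the other member at each step with $g_a=\chi_a=1$. By (4), the points visited before and after step $a$ agree on side $\chi_a$ of splitting $a$. By (2), the measures $K_\chi$ at the first and last points are within $\theta$. These two points therefore have the same $h_\chi$.

The number of switches has parity $\langle g,\chi\rangle$. Since this holds for every $\chi$ on the same event,
$$\big(h(x_m),h(y_m)\big)=\sigma_g\big(h(x_0),h(y_0)\big).$$
With $\pi=h_\#\mu$, it follows that $\|\pi^{\otimes2}-(\sigma_g)_\#\pi^{\otimes2}\|=O(\eta_0)$ for every $g$. Lemma B.1 below now gives (A3) and completes the proof of Theorem 2.3. ∎

## B Proof of the product lemma

**Lemma B.1.** *Let $\pi$ be a probability measure on $\prod_{\chi\in\{0,1\}^m}V_\chi$ such that $\|\pi^{\otimes2}-(\sigma_g)_\#\pi^{\otimes2}\|\le\delta$ for all $g\in\mathbb F_2^m$. Then $H^2(\pi,\nu)\le300\,\delta$ for some product measure $\nu$.*

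*Proof.* Since $H^2\le2$, we may assume $\delta\le1/150$. Suppose first that every $V_\chi$ is finite.

Let $\psi=\sqrt\pi$, a unit vector in $\bigotimes_\chi\mathbb R^{V_\chi}$, and let $\Psi=\psi\otimes\psi$. Since $\sqrt{pq}\ge\min(p,q)$,
$$\langle\Psi,\sigma_g\Psi\rangle\ge1-\delta\quad\text{for all }g.\tag{5}$$
At *level* $k$, group the tensor factors by the prefix $v\in\{0,1\}^k$ of $\chi$. Let $\omega_k$ be the smallest angle between $\psi$ and a unit vector that is a product over these groups. We prove by induction that $\sin^2\omega_k\le5\delta$. Clearly $\omega_0=0$.

*Step 1: if $\sin^2\omega_k\le5\delta$, then $\sin^2\omega_{k+1}\le1/5$.* View vectors as matrices across the cut between $\{\chi_{k+1}=0\}$ and $\{\chi_{k+1}=1\}$. When $g$ is the $(k+1)$-st basis vector, the left side of (5) is the sum of the fourth powers of the singular values of $\psi$. Their squares sum to $1$, so the largest has square at least $1-\delta$. Thus $\psi$ is within an angle $\vartheta$ of a rank-one matrix, where $\sin^2\vartheta\le\delta$.

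Let $\phi=\bigotimes_v\phi_v$ attain $\omega_k$. It is within the angle $\omega_k+\vartheta$ of a rank-one matrix. As a matrix, $\phi$ is the Kronecker product of the matrices $\phi_v$. The Kronecker product of their top singular components is therefore a best rank-one approximation of $\phi$, and it is a product at level $k+1$. Hence $\omega_{k+1}\le2\omega_k+\vartheta<\pi/2$, and
$$\sin^2\omega_{k+1}\le(2\sqrt5+1)^2\delta\le30\delta\le1/5 .$$

*Step 2: if $t=\sin^2\omega_k\le1/5$, then $t\le5\delta$.* Let $\phi=\bigotimes_v\phi_v$ attain $\omega_k$, with unit factors. Write $\psi=\sqrt{1-t}\,\phi+\xi$, where $\xi\perp\phi$ and $|\xi|^2=t$. Decompose
$$\xi=\sum_{\emptyset\ne S\subseteq\{0,1\}^k}\xi_S,\qquad\xi_S\in\bigotimes_{v\in S}\phi_v^\perp\otimes\bigotimes_{v\notin S}\mathbb R\phi_v .$$
The terms with $|S|=1$ vanish, since otherwise rotating one $\phi_v$ would reduce the angle.

Let $\Pi$ be the average of $\sigma_g$ over the subgroup of $g$ supported on the first $k$ coordinates. It is an orthogonal projection and fixes $\phi\otimes\phi$. By (5), $|(I-\Pi)\Psi|^2\le\delta$.

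Put $\Xi=\phi\otimes\xi+\xi\otimes\phi$, so that $|\Xi|^2=2t$. If $\langle g,\cdot\rangle$ is constant on $S$, then $\sigma_g$ fixes $\phi\otimes\xi_S+\xi_S\otimes\phi$. Otherwise it sends this vector into $\phi^\perp\otimes\phi^\perp$, which is orthogonal to $\Xi$. For $|S|\ge2$, the first case occurs for at most half of the $g$. Hence $\langle\Xi,\Pi\Xi\rangle\le t$, and $|(I-\Pi)\Xi|^2\ge t$.

Now $\Psi=(1-t)\,\phi\otimes\phi+\sqrt{1-t}\,\Xi+\xi\otimes\xi$. Therefore
$$\sqrt\delta\ge|(I-\Pi)\Psi|\ge\sqrt{t(1-t)}-t\ge\sqrt{t/5},$$
where the last inequality uses $t\le1/5$. This proves Step 2 and completes the induction.

At level $m$ we obtain unit vectors $\phi_\chi$ with $\langle\psi,\bigotimes_\chi\phi_\chi\rangle\ge\sqrt{1-5\delta}$. Put $\nu_\chi=\phi_\chi^2$. Since $\psi\ge0$, the affinity $\int\sqrt{d\pi\,d\nu}$ of $\pi$ with $\nu=\bigotimes_\chi\nu_\chi$ is at least $\sqrt{1-5\delta}$.

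*General spaces.* Embed each $V_\chi$ as a Borel subset of $\{0,1\}^{\mathbb N}$. The hypothesis is preserved when every coordinate is truncated to $n$ bits. Take the product measure given by the finite case, and extend its factors arbitrarily to $\{0,1\}^{\mathbb N}$. Pass to a subsequence along which all factors converge weakly, and let $\nu$ be the product of the limits.

Truncation can only increase affinity. So every truncation of the pair $(\pi,\nu)$ has affinity at least $\sqrt{1-5\delta}$. By martingale convergence of the densities with respect to $\pi+\nu$, so does the pair itself. Moving the mass of $\nu_\chi$ outside $V_\chi$ to a point of $V_\chi$ does not reduce the affinity. Finally,
$$H^2(\pi,\nu)\le2-2\sqrt{1-5\delta}\le10\delta. \qquad∎$$

## C Proofs of Proposition 2.4 and Theorem 2.5

The randomized swaps and the exchanges of Appendix A use only the bounds $\varepsilon_a\le\varepsilon$. We also use that an injective Borel map has a Borel image and a Borel inverse.

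**Proof of Proposition 2.4.** Draw $x,y\sim\mu$ independently, and draw $U\sim x*_ay$. With probability at least $1-3\eta-\varepsilon$, the draw is faithful and $x,y,U\in\mathcal X_0$. On this event, (A1) shows that $h(U)$ agrees with $h(x)$ on $\{\chi_a=0\}$ and with $h(y)$ on $\{\chi_a=1\}$. This is claim 1.

On the same event, (A2) recovers $U$ from these coordinates, and $c_a(x)=c_a(U)$. Fixing a value of $y$ whose conditional failure probability is at most the average gives claim 2 for $c_a$. The case of $s_a$ is symmetric.

For claim 3, evaluate both sides of (1) with randomized swaps. With probability at least $1-10\eta-6\varepsilon$, all six draws are faithful and all ten points lie in $\mathcal X_0$. Then both results have $\chi$-coordinate $h_\chi(x_{\chi_a\chi_b})$ for every $\chi$. They are equal by (A2). ∎

**Proof of Theorem 2.5.** Let $\mathcal X_1$ be the intersection of the sets $\mathcal X_0$ of $h$ and $h'$. The joint encoder $(h_\chi,h'_\chi)_\chi$ satisfies (A1) on $\mathcal X_1$. Let $\pi$ be its law on $\prod_\chi(V_\chi\times V'_\chi)$.

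Apply one $a$-exchange. With probability at least $1-8\eta-4\varepsilon$, (4) holds and all four points lie in $\mathcal X_1$. So the $a$-th generator moves $\pi^{\otimes2}$ by at most $8\eta+4\varepsilon$. Every $\sigma_g$ then moves it by at most $\delta=m(8\eta+4\varepsilon)$.

Lemma B.1 gives $\nu=\bigotimes_\chi\nu_\chi$ with $H^2(\pi,\nu)\le300\delta$. For every event $A$,
$$\big|\sqrt{\pi(A)}-\sqrt{\nu(A)}\big|\le H(\pi,\nu).\tag{6}$$
Write a point of the joint space as $(z,z')$. The set $\Gamma=\{(h(x),h'(x)):x\in\mathcal X_1\}$ is the graph of a partial bijection, and $\pi(\Gamma)\ge1-2\eta$. By (6), $\nu(\Gamma)\ge1-O(\delta)$.

Let $\phi_\chi(z_\chi)$ be a heaviest atom of the conditional law $\nu_\chi(\cdot\mid z_\chi)$, or a fixed point if there is no atom. The heaviest atoms form a Borel set with finite sections, so this choice can be made Borel.

Under $\nu$, the conditional law of $z'$ given $z$ is a product. No point therefore has more conditional mass than $\phi(z)=(\phi_\chi(z_\chi))_\chi$. Since $\Gamma$ has at most one point above each $z$,
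$$\nu\big(z'=\phi(z)\big)\ge\nu(\Gamma)\ge1-O(\delta).$$
By (6) again, $\pi(z'\ne\phi(z))=O(\delta)$. Exchanging the roles of $h$ and $h'$ gives the maps $\psi_\chi$. ∎
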